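\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Convergence Proof for Federated Learning over Unreliable Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cellular network, only some devices can be scheduled in each round of federated learning, and some of their uploads are lost. Salehi and Hossain showed that, if the received updates are suitably reweighted, the global model still converges at rate $\mathcal{O}(\frac{1}{T})$ for smooth and strongly convex losses. Their proof imports its main step from an earlier analysis of federated averaging, which follows the error of the average of the local models. In this paper, we follow the average of their errors instead. Local drift and unreliable aggregation then become two cases of one variance term, and the only estimate needed for the local losses is that a gradient step is a contraction. The resulting proof is short and self-contained. It gives the original theorem with the same learning rate and no loss in any constant, and it shows that the heterogeneity term in that theorem can be deleted.
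\end{abstract}

\section{Introduction}
\subsection{Motivation}
In federated learning (FL), devices run stochastic gradient descent (SGD) on their own data, and a server periodically combines the results \cite{mcmahan}. When the server is a base station (BS), it hears from some devices more often than from others, so plain averaging is biased. Salehi and Hossain \cite{salehi} correct this by dividing each received update by the expected number of times it is received. Their main result, \cite[Theorem 1]{salehi}, is an explicit $\mathcal{O}(\frac{1}{T})$ bound in which scheduling and channel failures enter through a single constant $B$.

The proof in \cite{salehi} analyzes the aggregation step and refers to \cite[Appendix A]{li} for the local steps. Most of the work lies in the latter. It measures progress at the average of the local models, while the gradients are evaluated at the local models themselves, and several estimates are needed to pass from one to the other. We show that this passage can be avoided.

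\subsection{Related Works}
Stich \cite{stich} analyzed local SGD on identically distributed data through the virtual average of the local models. Li \emph{et al.} \cite{li} extended this argument to heterogeneous data and partial participation. The works in \cite{khaled,scaffold,qu} obtained sharper one-step estimates, and the recursion for the average remains the starting point of recent analyses such as \cite{patel}. All of these proofs follow a single model and must account for gradients taken at other points.

Other works are closer to ours in method. The contraction property of a gradient step is classical \cite{nesterov}. It is used in \cite{malinovsky,mangold} to show that local gradient descent with a constant learning rate converges to a biased fixed point. The analysis of ProxSkip \cite{proxskip} combines the same property, in the form of our \textbf{Lemma 1}, with a potential that contains the squared errors of all local models. That algorithm, however, uses control variates to learn the local gradients at the optimum. Qin \emph{et al.} \cite{qin} also work directly with the progress of the local models, assuming that those gradients vanish. Our observation is that neither control variates nor this assumption is needed for the theorem of \cite{salehi}. It is enough that the local gradients at the optimum average to zero.

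\subsection{Contributions and Organization}
This paper makes the following contributions:
\begin{itemize}
\item We prove \cite[Theorem 1]{salehi} using one elementary lemma and the bias--variance identity. No result from the FL literature is invoked.
\item The proof gives a slightly stronger statement. The heterogeneity term disappears, the drift and aggregation terms are combined by a maximum instead of a sum, and larger learning rates are allowed.
\item We require bounded gradients only along the iterates, and we verify that this requirement, unlike a bound over the whole space, is compatible with strong convexity.
\end{itemize}

Section II describes the model and the algorithm, and Section III states the convergence result. Section IV discusses the gradient bound and compares the proof with earlier ones. Section V concludes. The complete proof of the theorem is in \textbf{Appendix A}, and Table~\ref{tab} lists the main symbols.

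\begin{table}[!ht]
\centering
\caption{Main Notations}
\label{tab}
\begin{tabular}{|l|p{10cm}|}
\hline
{\bf Notation} & {\bf Description} \\ \hline
$N$, $M$, $E$ & Numbers of devices, resource blocks, and local steps per round \\ \hline
$F_k$, $p_k$ & Loss and weight of device $k$ \\ \hline
$w^*$, $F^*$ & Minimizer and minimum of the global loss $F$ \\ \hline
$w_t^k$, $v_{t+1}^k$ & Model of device $k$ before and after the SGD step at time $t$ \\ \hline
$q_k$, $U_k$ & Expected number of blocks given to device $k$, and its success probability \\ \hline
$Z_k$, $B$ & Random aggregation factor of device $k$, and the weighted mean of the variances of these factors \\ \hline
\end{tabular}
\end{table}

\section{System Model, Assumptions, and FL Algorithm}
The model and the algorithm in this section are those of \cite{salehi}.

\subsection{Network Model}
A BS serves $N$ devices with $M\le N$ resource blocks. The downlink is reliable. An upload from device $k$ on block $m$ is decoded when its signal-to-interference-plus-noise ratio $\text{SINR}_{k,m}$ exceeds a threshold $\theta$. Given that the device is scheduled on that block, this happens with probability $U_k>0$. We do not need a formula for $U_k$.

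\subsection{Federated Learning}
The goal is to minimize
\[
F(w)=\sum_{k=1}^N p_kF_k(w), \qquad w\in\mathbb{R}^d,
\]
where $p_k\ge0$ and $\sum_k p_k=1$. The BS starts from a fixed model $w_0$, and rounds end at the times in $\mathcal{I}_E=\{E,2E,\dots\}$. A round that begins at time $s$ has three parts.

\textbf{Sampling and Broadcasting}: The BS assigns block $m$ to a device $\mathcal{S}_s(m)$ and sends out $w_s$. Let $q_k>0$ be the expected number of blocks given to device $k$. In \emph{Scheme I}, the $M$ devices are drawn uniformly without replacement, so $q_k=M/N$. In \emph{Scheme II}, they are drawn independently from a distribution $\{\hat q_k\}$, so $q_k=M\hat q_k$.

\textbf{Local SGD}: Starting from $w_s^k=w_s$, device $k$ computes
\begin{equation}
v_{t+1}^k=w_t^k-\eta_t\nabla F_k(w_t^k;\xi_t^k),\qquad t=s,\dots,s+E-1,
\label{eq:sgd}
\end{equation}
and sets $w_{t+1}^k=v_{t+1}^k$ as long as $t+1<s+E$. The data samples $\xi_t^k$ are mutually independent, and $\EE_\xi[\nabla F_k(w;\xi)]=\nabla F_k(w)$. As in \cite{salehi}, we define these sequences for all $N$ devices. Those of the unscheduled devices have no effect on the global model.

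\textbf{Aggregation and Averaging}: The BS forms
\begin{equation}
w_{s+E}=w_s+\sum_{k=1}^N p_kZ_k\,(v_{s+E}^k-w_s),
\label{eq:agg}
\end{equation}
where, with the round index suppressed,
\[
Z_k=\frac{1}{q_kU_k}\sum_{m=1}^M\mathbf{1}\left(\mathcal{S}_s(m)=k,\ \text{SINR}_{k,m}>\theta\right).
\]

\subsection{Success Probability and Aggregation Factors}
The scheduling and success events of a round are independent of the data samples and of earlier rounds. In Scheme II, they are also modeled as independent across blocks \cite[Appendix B]{salehi}. Hence the count $q_kU_kZ_k$ is Bernoulli with parameter $q_kU_k$ in Scheme I, and binomial with parameters $M$ and $q_kU_k/M$ in Scheme II. In both cases $\EE[Z_k]=1$, and
\begin{equation}
B:=\sum_{k=1}^Np_k\Var(Z_k)=
\begin{cases}
\sum_{k=1}^N p_k\left(\frac{1}{q_kU_k}-1\right) & \text{for Scheme I},\\[4pt]
\sum_{k=1}^N p_k\left(\frac{1}{q_kU_k}-\frac1M\right) & \text{for Scheme II}.
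\end{cases}
\label{eq:B}
\end{equation}
The factors $Z_1,\dots,Z_N$ of one round may depend on each other.

\section{Convergence Analysis of the Federated Learning Algorithm}
\subsection{Convergence Rate}
The following conditions are imposed on every device $k$.

\begin{Assumption}[Strong convexity]
There is $\mu>0$ such that, for all $x,y$,
\[
F_k(y)\ge F_k(x)+\nabla F_k(x)^T(y-x)+\tfrac{\mu}{2}\|y-x\|^2 .
\]
\end{Assumption}
\begin{Assumption}[Smoothness]
For all $x,y$,
\[
F_k(y)\le F_k(x)+\nabla F_k(x)^T(y-x)+\tfrac{L}{2}\|y-x\|^2 .
\]
\end{Assumption}
\begin{Assumption}[Bounded variance]
$\EE_\xi\|\nabla F_k(w;\xi)-\nabla F_k(w)\|^2\le\sigma_k^2$ for all $w$.
\end{Assumption}
\begin{Assumption}[Bounded gradients]
$\EE\|\nabla F_k(w_t^k;\xi_t^k)\|^2\le G^2$ for all $t$.
\end{Assumption}

\textbf{Assumptions 1 to 3} are those of \cite{salehi}. \textbf{Assumption 4} is the form used in \cite{li}. It is implied by the form in \cite{salehi}, which asks for the bound at every $w$.

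\begin{Theorem}
Let Assumptions 1 to 4 hold, and let $\eta_t=\frac{2}{\mu(\gamma+t)}$ with $\gamma\ge\max\{2\frac{L}{\mu},E\}$. Then, for every $T\in\mathcal{I}_E$,
\[
\EE\left[F(w_T)-F^*\right]\le\frac{L/\mu}{\gamma+T}\,\max\left\{\frac{2C}{\mu},\ \frac{\mu\gamma}{2}\|w_0-w^*\|^2\right\},
\]
where
\[
C=\sum_{k=1}^Np_k^2\sigma_k^2+4G^2\max\left\{(E-1)^2,\ E^2B\right\}.
\]
\end{Theorem}
\begin{IEEEproof}
The proof is given in \textbf{Appendix A}.
\end{IEEEproof}

To recover the original statement, let $F_k^*=\min_wF_k(w)$ and $\Gamma=F^*-\sum_kp_kF_k^*$.\footnote{This is the definition in \cite{li}. The weights $p_k$ are missing from the formula printed in \cite{salehi}, which cites \cite{li} and states that $\Gamma\ge0$. We use only this sign.} Then $\Gamma=\sum_kp_k(F_k(w^*)-F_k^*)\ge0$.

\begin{Corollary}[Theorem 1 of \cite{salehi}]
Let Assumptions 1 to 4 hold, and let $\eta_t=\frac{2}{\mu(\gamma+t)}$ with $\gamma=\max\{8\frac{L}{\mu},E\}$. For either scheme, with $B$ as in \eqref{eq:B}, and for every $T\in\mathcal{I}_E$,
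\begin{multline*}
\EE\left[F(w_T)-F^*\right]\le\\
\frac{L/\mu}{\gamma+T}\left[\frac{2}{\mu}\left(\sum_{k=1}^Np_k^2\sigma_k^2+6L\Gamma+8(E-1)^2G^2+4E^2G^2B\right)+\frac{\mu\gamma}{2}\|w_0-w^*\|^2\right].
\end{multline*}
\end{Corollary}
\begin{IEEEproof}
This $\gamma$ is admissible in \textbf{Theorem 1}. Replace the maxima in its bound and in $C$ by sums, and use $6L\Gamma+4(E-1)^2G^2\ge0$.
\end{IEEEproof}

\subsection{Mini-Batches and Other Scheduling Policies}
Nothing in the proof depends on $\xi_t^k$ being a single sample, so it may equally be a mini-batch. Likewise, apart from their independence of the samples and of earlier rounds, the factors $Z_k$ enter only through $\EE[Z_k]=1$ and $B=\sum_kp_k\Var(Z_k)$. Thus, \textbf{Theorem 1} also covers non-uniform sampling without replacement. With $B$ computed from the actual variances, it covers failures that are correlated across blocks as well.

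\section{Further Analysis and Comparison}
The material in this section is not used in the proof of \textbf{Theorem 1}.

\subsection{The Bounded-Gradient Assumption}
A strongly convex function on $\mathbb{R}^d$ cannot have uniformly bounded gradients \cite{nguyen}. This is why we state \textbf{Assumption 4} along the iterates. In that form it can be met, as is argued informally in \cite{qu}.

\begin{Proposition}
Let Assumptions 1 to 3 hold, let all $p_k$ be positive, and let $\eta_t$ be as in Theorem 1. Then Assumption 4 holds for some finite $G$.
\end{Proposition}
\begin{IEEEproof}
The proof is given in \textbf{Appendix B}.
\end{IEEEproof}

\subsection{Comparison with the Existing Proofs}
Write $\bar w_t=\sum_kp_kw_t^k$ and $\bar g_t=\sum_kp_k\nabla F_k(w_t^k)$. The argument of \cite{li}, on which \cite{salehi} relies, expands $\|\bar w_t-w^*-\eta_t\bar g_t\|^2$ and then proceeds as follows:
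\begin{enumerate}
\item It splits the inner product at each $w_t^k$, and treats the two parts by Young's inequality and strong convexity.
\item It bounds the gradient norms by the gaps $F_k(w_t^k)-F_k^*$.
\item It moves the function values from $w_t^k$ to $\bar w_t$, using convexity, Young's inequality, and smoothness again.
\item It collects the function values and checks the signs of their coefficients, which leaves the term $6L\Gamma\eta_t^2$.
\end{enumerate}
The shortest variant that we know handles the inner product in one step, through the perturbed strong convexity inequality of \cite{scaffold}. One must still bound $\|\bar g_t\|^2$ by the drift and the optimality gap, and then cancel the gap by restricting the learning rate.

In \textbf{Appendix A}, all of this is replaced by Jensen's inequality and \textbf{Lemma 1}, which concerns one function at one point and is proved by one chain of inequalities. No loss or gradient is ever evaluated at $\bar w_t$, and the local minima $F_k^*$ do not appear. The other ingredients are shared with the earlier proofs. The bound on the local displacement comes from \cite{stich,li}, the bound on the aggregation variance comes from \cite{salehi}, and the final induction is the standard one used in \cite{li,salehi}.

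Our contribution is the proof, and we do not claim a new rate. In particular, for reliable links and a different learning rate, \cite{qu} already gives a bound without $\Gamma$, in which the drift term is of lower order and the sampling term is linear in $E$.

\textit{Remark:} The same idea also yields a one-step estimate of the sharper type used in \cite{qu}, where the drift carries an extra factor $\eta_t$. For $\eta_t\le 1/L$, the vector $\bar w_t-w^*-\eta_t\bar g_t$ equals the convex combination
\[
(1-L\eta_t)(\bar w_t-w^*)+L\eta_t\sum_kp_k\left[w_t^k-w^*-\tfrac1L\left(\nabla F_k(w_t^k)-\nabla F_k(w^*)\right)\right].
\]
By Jensen's inequality, \textbf{Lemma 1} with $\eta=1/L$, and \eqref{eq:bv}, its squared norm is at most
\[
(1-\mu\eta_t)\|\bar w_t-w^*\|^2+(L-\mu)\eta_t\sum_kp_k\|w_t^k-\bar w_t\|^2 .
\]

\section{Conclusion}
We have given a short proof of the convergence theorem of \cite{salehi} by following the mean squared error of the local models. In each time step, this error contracts by the factor $1-\mu\eta_t$ and gains two variances. One is the gradient noise. The other is the spread of the local models inside a round, or the aggregation noise at the end of a round. The same argument removes the term $6L\Gamma$ from the bound.

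\section*{Appendix A: Proof of Theorem~1}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Since $\gamma\ge2L/\mu$, we have $\eta_t\le1/L\le1/\mu$. We use the bias--variance identity: for a random vector $X$ and a fixed vector $c$,
\begin{equation}
\EE\|X-c\|^2=\|\EE X-c\|^2+\EE\|X-\EE X\|^2 .
\label{eq:bv}
\end{equation}
We also need the following classical fact.

\begin{Lemma}
For every $k$, every $w$, and $0<\eta\le1/L$,
\[
\left\|w-w^*-\eta\left(\nabla F_k(w)-\nabla F_k(w^*)\right)\right\|^2\le(1-\mu\eta)\|w-w^*\|^2 .
\]
\end{Lemma}
\begin{IEEEproof}
The function $f(x)=F_k(x)-F_k(w^*)-\nabla F_k(w^*)^T(x-w^*)$ is nonnegative, vanishes at $w^*$, and satisfies \textbf{Assumptions 1 and 2}. Let $g=\nabla f(w)=\nabla F_k(w)-\nabla F_k(w^*)$. By smoothness and then strong convexity,
\[
0\le f(w-\eta g)\le f(w)-\tfrac{\eta}{2}\|g\|^2\le g^T(w-w^*)-\tfrac{\mu}{2}\|w-w^*\|^2-\tfrac{\eta}{2}\|g\|^2 .
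\]
Multiplied by $2\eta$, the last expression is $(1-\mu\eta)\|w-w^*\|^2-\|w-w^*-\eta g\|^2$.
\end{IEEEproof}

Define the mean squared error of the local models,
\[
\Phi_t=\sum_{k=1}^Np_k\,\EE\|w_t^k-w^*\|^2 .
\]
Fix $t\ge0$ and let $\bar v=\sum_kp_kv_{t+1}^k$. We pass from $\Phi_t$ to $\Phi_{t+1}$ through $\EE\|\bar v-w^*\|^2$.

\textbf{Step 1 (Contraction)}: Condition on $w_t^1,\dots,w_t^N$. Since $\sum_kp_k\nabla F_k(w^*)=\nabla F(w^*)=0$, the conditional mean of $\bar v-w^*$ is
\[
\sum_kp_k\left[w_t^k-w^*-\eta_t\left(\nabla F_k(w_t^k)-\nabla F_k(w^*)\right)\right].
\]
By Jensen's inequality and \textbf{Lemma 1}, its squared norm is at most $(1-\mu\eta_t)\sum_kp_k\|w_t^k-w^*\|^2$. By \textbf{Assumption 3} and the independence of the samples, the conditional variance of $\bar v$ is at most $\eta_t^2\sum_kp_k^2\sigma_k^2$. Hence \eqref{eq:bv} gives
\begin{equation}
\EE\|\bar v-w^*\|^2\le(1-\mu\eta_t)\Phi_t+\eta_t^2\sum_kp_k^2\sigma_k^2 .
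\label{eq:contract}
\end{equation}

\textbf{Step 2 (Variance)}: Let $s=E\lfloor t/E\rfloor$ be the start of the current round. Since $t-s<E\le\gamma$, we have $\eta_s\le2\eta_t$. The displacement $\delta_k=v_{t+1}^k-w_s$ is a sum of $\tau=t+1-s$ SGD steps. By \textbf{Assumption 4}, each has root-mean-square norm at most $\eta_sG$, so the triangle inequality gives
\[
\EE\|\delta_k\|^2\le4\eta_t^2\tau^2G^2 .
\]

If $\tau<E$, then $w_{t+1}^k=v_{t+1}^k$. Apply \eqref{eq:bv} to the distribution that puts mass $p_k$ on $v_{t+1}^k$, first with $c=w^*$ and then with $c=w_s$:
\begin{equation}
\Phi_{t+1}-\EE\|\bar v-w^*\|^2=\sum_kp_k\EE\|v_{t+1}^k-\bar v\|^2\le\sum_kp_k\EE\|\delta_k\|^2\le4\eta_t^2(E-1)^2G^2 .
\label{eq:inside}
\end{equation}

If $\tau=E$, then by \eqref{eq:agg} all local models equal $\bar v+\sum_kp_k(Z_k-1)\delta_k$. The vector $(Z_k-1)_k$ has mean zero and is independent of $(\bar v,\delta_1,\dots,\delta_N)$. Apply \eqref{eq:bv} conditionally on the latter, and then Jensen's inequality:
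\begin{align}
\Phi_{t+1}-\EE\|\bar v-w^*\|^2&=\EE\Big\|\sum_kp_k(Z_k-1)\delta_k\Big\|^2\nonumber\\
&\le\sum_kp_k\Var(Z_k)\,\EE\|\delta_k\|^2\le4\eta_t^2E^2G^2B .
\label{eq:end}
\end{align}

\textbf{Step 3 (Induction)}: Adding \eqref{eq:contract} to \eqref{eq:inside} or \eqref{eq:end}, we obtain
\[
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+\eta_t^2C .
\]
Let $V=\max\{4C/\mu^2,\ \gamma\|w_0-w^*\|^2\}$. The bound
\begin{equation}
\Phi_t\le\frac{V}{\gamma+t}
\label{eq:rate}
\end{equation}
holds at $t=0$. If it holds at $t$, then, with $a=\gamma+t\ge2$,
\[
\Phi_{t+1}\le\left(1-\frac2a\right)\frac Va+\frac{V}{a^2}=\frac{a-1}{a^2}\,V\le\frac{V}{a+1}.
\]
So \eqref{eq:rate} holds for all $t$. At $T\in\mathcal{I}_E$, all local models equal $w_T$, and the $L$-smoothness of $F$ gives
\[
\EE\left[F(w_T)-F^*\right]\le\frac L2\,\Phi_T\le\frac{LV}{2(\gamma+T)} .
\]
This is the bound in \textbf{Theorem 1}. \hfill$\blacksquare$

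\section*{Appendix B: Proof of Proposition~1}

Let $G_t^2$ be the maximum of $\EE\|\nabla F_k(w_i^k;\xi_i^k)\|^2$ over all $k$ and all $i\le t$. By \textbf{Assumption 3}, $G_0$ is finite. Suppose that $G_t$ is finite. The proof of \eqref{eq:rate} up to time $t+1$ involves only the gradients up to time $t$, so it applies with $G_t$ in place of $G$.

\textbf{Lemma 1} with $\eta=1/L$ and the triangle inequality give $\|\nabla F_k(w)-\nabla F_k(w^*)\|\le2L\|w-w^*\|$. Therefore,
\[
\EE\|\nabla F_k(w_{t+1}^k;\xi_{t+1}^k)\|^2\le\sigma_k^2+2\|\nabla F_k(w^*)\|^2+\frac{8L^2}{p_k}\Phi_{t+1}\le c_1+\frac{c_2G_t^2}{\gamma+t+1},
\]
where $c_1$ and $c_2$ can be chosen independently of $t$ and $k$. By induction, every $G_t$ is finite. Once $\gamma+t+1\ge2c_2$, we have
\[
G_{t+1}^2\le\max\left\{G_t^2,\ c_1+\tfrac12G_t^2\right\}\le\max\left\{G_t^2,\ 2c_1\right\}.
\]
Hence $G=\sup_tG_t$ is finite. \hfill$\blacksquare$

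\end{document}
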